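# Collaborative Knowledge Gradient with Arbitrary Weights: Sharp Consistency and Linear Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collaborative knowledge gradient (Co-KG) of Zhan et al. combines a central acquisition function, built on the Wasserstein barycenter of the agents' Gaussian process (GP) models, with local acquisition functions weighted by $\beta_t$. Its consistency theorem requires $\beta_t\to\infty$, concerns almost every objective under the prior, and gives no rate. We show that the weights need not grow. If Co-KG is maximized up to an error $\eta_t$, then $\liminf\eta_t/\beta_t=0$ yields consistency for *every* continuous objective, and for two or more agents this condition cannot be weakened. The result covers fixed grids, all compact domains with refined grids, and the undiscretized procedure for the exponential kernel on the line. A counterexample shows that it fails for some other kernels without discretization. On a fixed grid we also find the exact convergence rate. For every positive weight sequence, $N$ agents attain in $T$ rounds the rate of the centralized knowledge gradient with $NT$ sequential evaluations.

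## I. Introduction

Bayesian optimization (BO) is used to tune controllers, materials and learning systems when each experiment is expensive. Often several agents face the same problem but cannot pool their observations. Zhan, Zhang, Righter, Zheng and Anderson [1] let such agents send their GP models to a server. The server forms the Wasserstein barycenter of the models. It assigns new experiments by maximizing a central knowledge gradient (KG) plus $\beta_t$ times the sum of the local ones.

The main theorem of [1] asserts consistency when $\beta_t\to\infty$. Its proof divides by $\beta_t$, so that the central term disappears. It therefore does not cover the constant and decreasing weights tested in [1]. Nor does it explain the observation made there that Co-KG performs about as well as methods that share data. This leads to our question: *Which weights make Co-KG consistent, and how much is lost by sharing models instead of data?*

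**Contribution.** The central term does not depend on which agent receives which point. Hence any positive weight forces the server to match agents to points according to their local acquisition functions. This observation leads to the following results.

- **A sharp condition on the weights** (Theorems 1 and 2(a)). Under exact maximization, every positive sequence is allowed, however fast it decays. The objective may be any continuous function, and the kernel need not be stationary or monotone.
- **An exact rate with linear speed-up** (Theorem 3). On a grid, all agents have the same limiting allocation, whatever the weights. The barycenter mean is asymptotically equivalent to the posterior mean of the pooled data. The exponent of the posterior regret is proportional to $NT$.
- **The role of discretization** (Theorem 2(b)). Without it, asymptotically exact maximization can be inconsistent even when $\beta_t\to\infty$. This exposes a gap in the proof in [1]. Section II explains the gap and the case we leave open.

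### A. Related Literature

Consistency of single-agent KG methods is studied in [3]–[5]. Bect, Bachoc and Ginsbourger [2] prove it for all GPs with continuous paths, allowing vanishing optimization errors. The batch version of KG is due to [6]. For one agent and independent alternatives, Ryzhov [7] found the limiting allocation; see also [8]. The corresponding posterior convergence rate, in the sense of [10], is analyzed in [9]. Theorem 3 extends these limits to interacting agents and correlated priors. Other collaborative BO methods appear in [11], [12], and [13] studies weighted barycenters empirically.

We borrow the two-point lower bound on KG from [1], [4], [5], the coupling description of barycenters from [14], [15], and the fluid-limit method from queueing theory [17]. Theorem 2(b) adapts the feedback mechanism in Lai and Wei's example of inconsistent least squares [16].

## II. Problem Statement & Main Procedure

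There are $N$ agents who maximize a continuous function $f:\mathcal X\to\mathbb R$. Each evaluation has independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Unless stated otherwise, $f$ is fixed. Results for a random $f$ follow by conditioning.

**Assumption 1.** $\mathcal X$ is a compact metric space, and $K$ is the covariance of a centered GP with continuous paths.

The assumption of [1] implies this one. Put $\kappa=\max_xK(x,x)$.

Rounds are numbered $t=0,1,\dots$. Let $(\mu_{n,t},K_{n,t})$ be the model of agent $n$ after $t$ rounds. It is obtained by applying the usual GP regression formulas to that agent's data. Put
$$V_t=\max_{n,x}K_{n,t}(x,x).$$

The central model $(\mu^c_t,K^c_t)$ is any Gaussian 2-Wasserstein barycenter of the local models in $L^2(\nu)$. Here $\nu$ is a probability measure of full support, taken to be uniform on finite sets. Such a barycenter exists, and $\mu^c_t=N^{-1}\sum_n\mu_{n,t}$ [15]. For positive definite matrices it is unique, and $K^c$ is the positive definite solution of $\sum_n((K^c)^{1/2}K_n(K^c)^{1/2})^{1/2}=NK^c$ [14]. In particular, for diagonal matrices it is diagonal and averages the standard deviations.

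For a model $(\mu,C)$ and a batch $\mathbf x\in\mathcal X^q$, define
$$\mathbf s(z)=\big(C(\mathbf x,\mathbf x)+\sigma^2I\big)^{-1/2}C(\mathbf x,z),$$
$$\mathrm{KG}(\mathbf x)=\mathbb E\max_z\{\mu(z)+\mathbf s(z)^\top\boldsymbol\xi\}-\max_z\mu(z)\ \ge 0,$$
where $\boldsymbol\xi\sim\mathcal N(0,I_q)$. Write $\alpha^c$ for this function under the central model with $q=N$. Write $\alpha_n$ for it under the $n$-th local model with $q=1$. Up to an additive constant, the Co-KG function of [1] in round $t$ is
$$\alpha(\mathbf x)=\alpha^c(\mathbf x)+\beta_t\sum_{n=1}^N\alpha_n(x_n).$$

> **Algorithm 1: Co-KG [1], with optimization errors.**
> 1. Each agent makes finitely many warm-up evaluations, at points chosen independently of $f$ and the noise.
> 2. In round $t$, the server forms the central model and selects $\mathbf x_t=(x_{1,t},\dots,x_{N,t})$ with $\alpha(\mathbf x_t)\ge\max\alpha-\eta_t$.
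> 3. Agent $n$ evaluates $x_{n,t}$ and updates its model.
> 4. After $T$ rounds, the output $\hat x_T$ is a maximizer of $\max_n\mu_{n,T}$.

Let $\mathcal F_t$ denote the history of all agents after $t$ rounds. The batch $\mathbf x_t$, the weight $\beta_t\ge0$ and the error $\eta_t\ge0$ may depend on $\mathcal F_t$. With the convention that $\eta_t/\beta_t=\infty$ when $\beta_t=0$, our condition is
$$\liminf_{t\to\infty}\ \eta_t/\beta_t=0.\tag{W}$$
Under exact maximization, (W) says only that $\beta_t>0$ infinitely often.

**Theorem 1.** *Let Assumption 1 hold, let (W) hold almost surely, and let $f$ be any continuous function.*

*(a) Almost surely on the event $\sup_{n,t}\|\mu_{n,t}\|_\infty<\infty$, we have $V_t\to0$.*

*(b) We have $\lim_{T\to\infty}f(\hat x_T)=\max_{\mathcal X}f$ almost surely in each of the following cases:*

1. *$\mathcal X$ is finite and $K$ is strictly positive definite.*
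2. *$\mathcal X$ is arbitrary, $K$ is strictly positive definite, and the grids are refined as in Section III.*
3. *$\mathcal X\subset\mathbb R$, $K(x,x')=\tau^2e^{-|x-x'|/\ell}$, and no discretization is used.*

Strict positive definiteness holds for the RBF and Matérn kernels. The next theorem shows that neither (W) nor the restriction to particular cases can be dropped.

**Theorem 2.** *In both parts, $f$ is drawn from the prior $\mathcal{GP}(0,K)$.*

*(a) Let $N\ge2$, and let the deterministic sequences $\beta_t,\eta_t$ violate (W). There are a finite set $\mathcal X$, a strictly positive definite $K$, a noise level $\sigma>0$ and a selection rule permitted by Algorithm 1 such that, with positive probability, $f(\hat x_T)\le\max f-1$ for all large $T$.*

*(b) Let $N=2$, $\mathcal X=[0,1]$, $\sigma=1$, $\beta_t\ge1$ and $K(x,x')=(1+|x-x'|)e^{-|x-x'|}$. There is a selection rule for which, almost surely, $\eta_t/\beta_t\to0$ and $V_t\to0$, but $\liminf_Tf(\hat x_T)=\min f$.*

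Taking $\beta_t=\eta_t=0$ in part (a) shows that the purely central baseline of [1] can be inconsistent.

**Relation to the proof in [1].** That proof obtains convergence of the local means from [2, Proposition 2.9]. The proposition requires the design to be determined by the observations being conditioned on. Here the design of one agent also depends on the other agents' data, so $\mu_{n,t}$ need not be a conditional expectation of $f$. The argument in [1] would apply unchanged with errors $\eta_t=o(\beta_t)$, and Theorem 2(b) shows that its conclusion can then fail.

We do not use this step. We leave open whether the undiscretized procedure with exact maximization is consistent for general kernels, even when $\beta_t\to\infty$. In that setting, Theorem 1(a) removes the growth condition from the proof that the variances vanish. It assumes bounded means, which the proof in [1] also uses.

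## III. Implementation

The implementation in [1] restricts the models, the batch and the inner maximization to a finite grid. A fixed grid is case 1 of Theorem 1(b).

To optimize over all of $\mathcal X$, take finite sets $G_0=G_1\subseteq G_2\subseteq\cdots$ with dense union. Let $D_j=|G_j|$, and let $\lambda_j$ be the smallest eigenvalue of the kernel matrix on $G_j$. Set
$$r_j=jD_{j+1}^2\,(1+1/\lambda_{j+1}).$$
Let $m_{n,x}=m_{n,x}(t)$ count the evaluations of $x$ by agent $n$ in the first $t$ rounds.

In stage $j\ge1$, the server runs Algorithm 1 on $G_j$, and the output is chosen from $G_{j-1}$. The stage ends after its first round at whose end $m_{n,x}\ge r_j$ for all $n$ and all $x\in G_j$. All data are kept, and no evaluation is forced. Part of the proof is to show that every stage ends.

On a fixed grid, consistency can be sharpened to an exact rate. Suppose that $f$ has a unique best point $a$ and a unique second-best point $b$. This holds almost surely under a nondegenerate prior. Define
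$$\Delta_x=f(a)-f(x)\ \ (x\ne a),\qquad \Delta_a=\Delta_b,\qquad H=\sum_x\frac1{\Delta_x},\qquad p_x=\frac1{H\Delta_x}.$$

**Theorem 3.** *Let $\mathcal X$ be finite, $K$ strictly positive definite, and $f$ as above. Let $\eta_t=0$, and let the weights $\beta_t>0$ be arbitrary.*

*(a) Almost surely, $m_{n,x}(T)/T\to p_x$ for every agent $n$ and every point $x$.*

*(b) The barycenter mean satisfies*
$$\sqrt{NT}\,(\mu^c_T-f)\ \Rightarrow\ \mathcal N\big(0,\sigma^2\operatorname{diag}(1/p_x)\big).$$
*It differs from the posterior mean of the pooled data by $o_P(T^{-1/2})$.*

*(c) If $f\sim\mathcal{GP}(0,K)$, then almost surely*
$$\lim_{T\to\infty}\frac1{NT}\log\mathbb E\big[\max f-f(\hat x_T)\,\big|\,\mathcal F_T\big]=-\frac{\Delta_b}{4\sigma^2H}.$$

For $N=1$, Algorithm 1 is the ordinary sequential KG. The limits in (b) and (c) depend on $N$ and $T$ only through $NT$. In both senses, therefore, Co-KG matches a centralized KG that sees all the data and makes $NT$ evaluations one at a time.

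## IV. Conclusion

The local terms of Co-KG are needed to assign points to agents, but they need not dominate the central term. Condition (W) states exactly how much weight they require relative to the optimization error. On a grid, the weights do not affect the limiting allocation or the convergence exponent, and that exponent is linear in the number of agents. Exact maximization on a continuum with a smooth kernel remains open.

## V. Proof of Theoretical Results

We omit the index $t$ when the round is clear.

### A. Preliminary Bounds

The function $\alpha^c$ is symmetric in its arguments. Comparing the selected batch with the batch in which agents $n$ and $i$ trade points gives the *exchange inequality*
$$\alpha_n(x_i)+\alpha_i(x_n)\le\alpha_n(x_n)+\alpha_i(x_i)+\eta_t/\beta_t.\tag{1}$$

We next compare central and local variances.

**Lemma 4.** *The central GP has a continuous version, and*
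$$K^c(x,x)\le\frac1N\sum_nK_n(x,x),\qquad \int K^c(x,x)\,d\nu\ge\frac1{N^2}\sum_n\int K_n(x,x)\,d\nu.$$

*Proof.* Center all the models. By gluing optimal couplings, construct $Y$ with the central law and $Y_n$ with the local laws so that each pair $(Y,Y_n)$ is optimal. With $\bar Y=N^{-1}\sum_nY_n$, the minimal cost is
$$\sum_n\mathbb E\|Y-Y_n\|^2=\sum_n\mathbb E\|Y_n\|^2-N\,\mathbb E\|\bar Y\|^2+N\,\mathbb E\|Y-\bar Y\|^2.$$
The cost of the law of $\bar Y$ is at most the right side without its last term. Hence $Y=\bar Y$. This gives continuity and, by convexity, the first inequality.

The average of independent copies of the $Y_n$ has cost at most $(1-1/N)\sum_n\mathbb E\|Y_n\|^2$. Comparing this with the minimal cost gives the second inequality. ∎

Let $\Psi(\delta,\omega)=\mathbb E(\omega\xi-\delta)_+$ for $\xi\sim\mathcal N(0,1)$. This function decreases in $\delta$, increases in $\omega$, and is positive for $\omega>0$. Gaussian tail estimates give
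$$\Psi(\delta,\omega)=\delta\,\Psi(1,\omega/\delta)\quad(\delta>0),\qquad\log\Psi(1,r)\sim-\frac1{2r^2}\quad(r\downarrow0).\tag{2}$$

**Lemma 5.** *Consider a model $(\mu,C)$ with $V=\max_zC(z,z)\le\kappa$, and a batch $\mathbf x$ of size $q$. Let $z_0$ maximize $\mu$. Put*
$$\delta_z=\mu(z_0)-\mu(z),\qquad\omega_z=\|\mathbf s(z)-\mathbf s(z_0)\|,\qquad U=\max_iC(x_i,x_i).$$

*(i) We have $\omega_z\le2\sqrt{qUV}/\sigma$ and*
$$\sup_z\Psi(\delta_z,\omega_z)\le\mathrm{KG}(\mathbf x)\le q\sqrt{UV}/\sigma.$$
*On a finite set, also $\mathrm{KG}(\mathbf x)\le\sum_z\Psi(\delta_z,\omega_z)$.*

*(ii) If $\min_zC(z,z)\le U/4$, then $\max_z\omega_z\ge U/(4\sqrt{\kappa+\sigma^2})$.*

*Proof.* Cauchy–Schwarz gives $\|\mathbf s(z)\|\le\sqrt{qUV}/\sigma$, and $\mathbb E\|\boldsymbol\xi\|\le\sqrt q$. This proves the bounds involving $UV$. The bounds involving $\Psi$ follow from
$$\mathrm{KG}(\mathbf x)=\mathbb E\max_z\big((\mathbf s(z)-\mathbf s(z_0))^\top\boldsymbol\xi-\delta_z\big)_+.$$

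For (ii), let $C(x_i,x_i)=U$ and $C(z,z)\le U/4$. Then $C(x_i,z)\le U/2$. Since $v^\top A^{-1}v\ge v_i^2/A_{ii}$ for positive definite $A$,
$$\omega_{x_i}+\omega_z\ge\|\mathbf s(x_i)-\mathbf s(z)\|\ge\frac{U/2}{\sqrt{\kappa+\sigma^2}}.\qquad∎$$

Combining (ii) with the lower bound in (i), we obtain the following implication for any sequence of such models with uniformly bounded means:
$$\min_zC(z,z)\to0\ \text{ and }\ \mathrm{KG}(\mathbf x)\to0\quad\Longrightarrow\quad\max_iC(x_i,x_i)\to0.\tag{3}$$

### B. Proof of Theorem 1

**Part (a).** The argument is pathwise. Define the pseudometric $d_K$ by $d_K(x,z)^2=K(x,x)+K(z,z)-2K(x,z)$.

We first show that $K_{n,t}(x_{n,t},x_{n,t})\to0$ for any sequence of points. Partition $\mathcal X$ into finitely many cells of $d_K$-diameter at most $\varepsilon$. For each $k$ and all large $t$, agent $n$ has already visited the cell of $x_{n,t}$ at least $k$ times. The GP variance is the smallest mean squared error of a linear predictor with the design held fixed. Averaging those $k$ observations bounds it by $\varepsilon^2+\sigma^2/k$, which proves the claim.

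By Lemma 5(i) and (W), there is a subsequence along which
$$e_t:=\sum_n\alpha_n(x_{n,t})+\eta_t/\beta_t\to0.$$
Along it, (1) gives $\alpha_n(x_{i,t})\to0$ for *all* pairs $n,i$. By (3), $K_{n,t}(x_{i,t},x_{i,t})\to0$ for all $n,i$. Lemma 4 then gives $K^c_t(x_{i,t},x_{i,t})\to0$, and so $\alpha^c(\mathbf x_t)\to0$.

Every batch $\mathbf z$ satisfies
$$\alpha^c(\mathbf z)+\beta_t\sum_n\alpha_n(z_n)\le\alpha^c(\mathbf x_t)+\beta_te_t.$$
Passing to a further subsequence, we are in one of two cases.

- *$\beta_t\ge1$ throughout.* Then $\max_z\alpha_n(z)\to0$ for every $n$, and (3) gives $V_t\to0$.
- *$\beta_t<1$ throughout.* Then $\max\alpha^c\to0$, and (3) gives $\max_zK^c_t(z,z)\to0$. By Lemma 4, $\int K_{n,t}(z,z)\,d\nu\to0$ for every $n$. The functions $z\mapsto\sqrt{K_{n,t}(z,z)}$ decrease in $t$ and are 1-Lipschitz for $d_K$. They therefore converge uniformly to a continuous function, which is zero because $\nu$ has full support.

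Since $V_t$ is nonincreasing, the whole sequence tends to zero. ∎

**Part (b), cases 1 and 2.** Case 1 is case 2 with $G_j=\mathcal X$, so we treat case 2.

Enumerate $\bigcup_jG_j$ so that $G_j$ consists of the first $D_j$ points. Realize the noises at successive visits of each agent to each point as independent i.i.d. sequences. By Gaussian tails and Borel–Cantelli, the average of the first $k$ noises of agent $n$ at the $i$-th point satisfies
$$|\bar\epsilon_{n,i,k}|^2\le B\log(2ik)/k\quad\text{for all }n,i,k.\tag{4}$$
Here and below, $B$ is an almost surely finite constant that may change between lines.

Let $\bar y_n(x)$ be the sample mean of agent $n$ at $x$, excluding the warm-up. Set $\bar y_n(x)=f(x)$ if $m_{n,x}=0$. In stage $j$, the restriction of $\mu_{n,t}$ to $G_j$ minimizes
$$Q(h)=(h-\mu_{n,0})^\top K_{n,0}^{-1}(h-\mu_{n,0})+\sigma^{-2}\sum_{x\in G_j}m_{n,x}\big(h(x)-\bar y_n(x)\big)^2,$$
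where $K_{n,0}$ is restricted to $G_j$.

If the warm-up has $n_0$ observations, then $K_{n,0}\succeq(1+n_0\kappa/\sigma^2)^{-1}K$. Also, (4) gives $\max_{G_j}|\bar y_n-\mu_{n,0}|^2\le BD_j$. Hence
$$Q(\mu_{n,t})\le Q(\bar y_n)\le BD_j^2/\lambda_j,\tag{5}$$
with $B$ independent of $j$ and $t$.

Suppose that stage $j$ never ends. By (5), the means stay bounded on $G_j$. The proof of part (a), applied on $G_j$, shows that all local variances there tend to zero. But
$$K_{n,t}(x,x)\ge\big((K_{n,0}^{-1})_{xx}+m_{n,x}/\sigma^2\big)^{-1}.$$
So all counts on $G_j$ diverge, a contradiction. Thus every stage ends.

In stage $j+1$, all counts on $G_j$ are at least $r_j$. By (5), $\max_{G_j}|\mu_{n,t}-\bar y_n|^2\le B/j$. By (4) and $r_j\ge jD_j$, also $\max_{G_j}|\bar y_n-f|\to0$. Therefore
$$f(\hat x_t)\ge\max_{G_j}f-2\max_n\max_{G_j}|\mu_{n,t}-f|\longrightarrow\max_{\mathcal X}f.\qquad∎$$

**Part (b), case 3.** We show that, for any adaptive design, each local mean is almost surely bounded, and converges uniformly to $f$ if $V_t\to0$. Part (a) then completes the proof.

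Rescale so that $\mathcal X\subset[0,1]$. Fix an agent, and write $(x_i,f(x_i)+\epsilon_i)$ for its observations, including the warm-up. Fix $x\in\mathcal X$, and regard $w=K_{n,t}(x,\cdot)$ as a function on $\mathbb R$. The regression formulas give
$$w=K(x,\cdot)-\sigma^{-2}\sum_iw(x_i)K(x_i,\cdot),\qquad\mu_{n,t}(x)=P_tf(x)+\sigma^{-2}\sum_iw(x_i)\epsilon_i,\tag{6}$$
where $P_th(x)=\sigma^{-2}\sum_iw(x_i)h(x_i)$.

*The signal term.* The reproducing kernel Hilbert space of $K$ is $H^1(\mathbb R)$, with $\|h\|^2=(2\tau^2)^{-1}\int(\ell h'^2+h^2/\ell)$. By (6),
$$\langle w,h\rangle=h(x)-P_th(x).$$
Taking $h=w$ gives $\|w\|^2\le V_t$. Taking $h=w^-=\max(-w,0)$ gives $-\|w^-\|^2\ge0$, so $w\ge0$. Integrating the first identity in (6) over $\mathbb R$ now gives
$$\sum_iw(x_i)\le\sigma^2.\tag{7}$$
Thus $P_t$ is a contraction in the supremum norm on $\mathcal X$, and $\|P_th-h\|_\infty\le\sqrt{V_t}\,\|h\|$ for $h\in H^1$. By density, $V_t\to0$ implies $P_tf\to f$ uniformly.

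*The noise term.* Put $\Lambda=2\tau^2/\ell$. Differentiating (6) twice gives
$$w''=w/\ell^2+\Lambda\Big(\sigma^{-2}\sum_iw(x_i)\delta_{x_i}-\delta_x\Big),$$
where $\delta_x$ here denotes a point mass. So $w$ is convex on each side of $x$, and it vanishes at infinity. Hence it is unimodal and $\Lambda$-Lipschitz, with maximum $w(x)\le V_t$.

Cover $[0,1]$ by consecutive half-open cells of length $4^{-j}$. Call a union of consecutive cells a *$j$-interval*, and put $k_j=\lceil\sigma^22^{j+2}\rceil$. Each point is chosen before its noise is drawn. So the noises observed in a fixed interval form an initial segment of an i.i.d. Gaussian sequence.

There are $O(16^j)$ $j$-intervals. By Borel–Cantelli, for all $j\ge1$ and all $j$-intervals, the first $k_j$ noises have absolute value at most $Bj$. Their partial sums have absolute value at most $Bj2^{j/2}$.

Choose $j_0\ge1$ such that $\Lambda4^{-j}\le2^{-j-2}$ for $j\ge j_0$, and write
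$$w=(w-2^{-j_0})_++\sum_{j\ge j_0}w_j,\qquad w_j=\int_{2^{-j-1}}^{2^{-j}}\mathbf 1\{w>r\}\,dr.$$
In $w_j$, replace $\{w>r\}$ by the union $I_r$ of the cells that meet it. All these $j$-intervals lie in $I_{2^{-j-1}}\subset\{w>2^{-j-2}\}$. By (7), this set contains at most $k_j$ observations. For each observation, the replacement changes the indicator on a set of $r$ of measure at most $\Lambda4^{-j}$. Hence, uniformly in $x$ and $t$,
$$\Big|\sum_iw_j(x_i)\epsilon_i\Big|\le2^{-j-1}Bj2^{j/2}+k_jBj\Lambda4^{-j}=O(j2^{-j/2}).$$

The term $(w-2^{-j_0})_+$ contributes at most $\tau^2k_{j_0}Bj_0$. So the noise term is uniformly bounded. If $V_t\le2^{-J}$ with $J\ge j_0$, only the terms $w_j$ with $j\ge J$ remain. The noise term therefore tends to zero uniformly when $V_t\to0$. ∎

### C. Proof of Theorem 2

Neither example uses a warm-up.

**Part (a).** There are $c>0$ and $t_0\ge1$ such that $\eta_t\ge c\beta_t$ for all $t\ge t_0$. Let $\mathcal X=\{0,1,\dots,Nt_0\}$, and let $K$ be the identity matrix.

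Prescribe that agent $n$ evaluates $Nt+n$ in round $t<t_0$, and afterwards repeats its last point $a_n=N(t_0-1)+n$. The server follows this prescription whenever Algorithm 1 permits it. Otherwise it takes an exact maximizer.

Choose a constant $B_0$ such that, with positive probability, all running averages of a standard Gaussian sequence lie in $[-B_0,B_0]$. The following event $E$ has positive probability for every $L,\sigma>0$:

- $f(0)\ge L+2$;
- $|f(a_n)-L|\le\sigma$ for all $n$, and $|f(x)+L|\le\sigma$ at all remaining points;
- all running noise averages, for each agent and point, are at most $B_0\sigma$ in absolute value.

Consider the prescribed run on $E$, and let $\sigma\to0$. The following limits are uniform in $t$. At the points it has evaluated, an agent's mean tends to $\pm L$ and its variance to $0$. At these points the central mean tends to $\pm L/N$ and the central standard deviation to $1-1/N$. All other means are $0$, all other variances are $1$, and all covariance matrices are diagonal. Each KG value therefore tends to
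$$\mathbb E\max_z\big\{\mu(z)+\sqrt{C(z,z)}\,\xi_z\mathbf 1\{z\in\mathbf x\}\big\}-\max\mu,$$
computed in the limiting model with independent standard normal $\xi_z$. Now let $L\to\infty$.

*Rounds $t<t_0$.* At least $N+1$ points have not been evaluated by anyone. A batch containing $k$ distinct such points has limiting central value $\mathbb E\max(0,\xi_1,\dots,\xi_k)$, which strictly increases with $k$. By symmetry, all batches with $k=N$ have exactly the same value. Each $\alpha_n$ is constant on the points that agent $n$ has not evaluated, with limit $\mathbb E\xi_+>0$. It tends to $0$ elsewhere. So the prescribed batch maximizes every term of $\alpha$.

*Rounds $t\ge t_0$.* A batch containing $k<N$ of the points $a_n$ has limiting central value $(1-1/N)\,\mathbb E\max(0,\xi_1,\dots,\xi_k)$. For $k=N$ the limit is $(1-1/N)\,\mathbb E\max(\xi_1,\dots,\xi_N)$, which is strictly larger by Jensen's inequality. So the prescribed batch maximizes $\alpha^c$. All local values tend to zero. Once they are below $c/N$, the batch is within $c\beta_t\le\eta_t$ of optimal.

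Fix $L$ large and then $\sigma\le1$ small. On $E$, the server follows the prescription forever. For $T\ge t_0$ the output is one of the points $a_n$, and $f(a_n)\le f(0)-1$. ∎

**Part (b).** The paths of $f$ are $C^1$. The reproducing kernel Hilbert space is $H^2[0,1]$, which embeds in $C^{1,1/2}$. Both agents always receive the same point, so their covariances agree.

Given any history and any open interval $I\subset(0,1)$ with midpoint $u$, we construct a finite episode after which the output lies in $I$ with conditional probability arbitrarily close to one.

*Step 1: sampling outside $I$.* Sample outside $I$ until the common covariance $C$ satisfies $C(x,x)\le\varepsilon^2$ for all $x\notin I$. The norm associated with $C$ is
$$\|h\|_C^2=\|h\|_K^2+\sum_ih(x_i)^2,$$
where the sum runs over one agent's design. In this norm, let $g$ represent the functional $h\mapsto h'(u)$ on the subspace $\{h:h(u)=0\}$. Put
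$$v=g'(u)=\|g\|_C^2=\sup_{h(u)=0}h'(u)^2/\|h\|_C^2.$$

The Sobolev embedding gives $v\le v_1$. A fixed test function supported in $I$ gives $v\ge v_0>0$. Neither constant depends on $\varepsilon$.

We have $g(u)=0$ and $g'(u)\ge v_0$, and $g$ is bounded in $C^{1,1/2}$. So $\max g$ has a positive lower bound independent of $\varepsilon$. Outside $I$, $|g|\le\varepsilon\sqrt{v_1}$. Choose $\varepsilon$ so small that
$$\max g>\sup_{x\notin I}|g(x)|.\tag{8}$$

*Step 2: feedback inside $I$.* Take integers $J$ and $q$, and set $u_1=u$. For $k=1,\dots,J+1$, each agent evaluates $u_k$ exactly $q^{2k}$ times. Its average is
$$\bar y_{n,k}=f(u_k)+q^{-k}\xi_{n,k},$$
where the $\xi_{n,k}$ are i.i.d. standard normal, independent of $f$ and of the earlier history. The server sets
$$s_k=\operatorname{sign}(\bar y_{1,k}-\bar y_{2,k})=\operatorname{sign}(\xi_{1,k}-\xi_{2,k}),\qquad u_{k+1}=u_k-s_kJ^{-1/2}q^{-k}.$$
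It can read this sign from the changes in the shared means. For large $q$, all the $u_k$ lie in $I$.

Hold $f$ and the $\xi_{n,k}$ fixed, and let $q\to\infty$. GP regression is unchanged by an invertible linear transformation of the observations. We use
$$q^k(\bar y_{n,k}-\bar y_{n,J+1})\to s_kJ^{-1/2}f'(u)+\xi_{n,k}\quad(k\le J),\qquad\bar y_{n,J+1}\to f(u).$$
The corresponding functionals converge in the dual of $H^2$. The modeled noise covariance tends to $\operatorname{diag}(1,\dots,1,0)$. The limiting covariance of the observations is invertible, because $C(u,u)>0$.

Thus, in the limit, agent $n$ observes $f(u)$ exactly. It also treats $f'(u)+W_n$ as a unit-variance observation of $f'(u)$, where $W_n=J^{-1/2}\sum_{k\le J}s_k\xi_{n,k}$. Its mean converges uniformly to
$$\mu_n^0+\frac{f'(u)+W_n-(\mu_n^0)'(u)}{1+v}\,g.$$
Here $\mu_n^0$ is its mean after Step 1 and the exact observation of $f(u)$, which does not depend on $J$.

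By the law of large numbers, $W_1/\sqrt J\to\pi^{-1/2}$ and $W_2/\sqrt J\to-\pi^{-1/2}$. After multiplication by $(1+v)\sqrt{\pi/J}$, the two limiting means therefore converge uniformly to $g$ and $-g$. By (8), if $J$ and then $q$ are large, the output lies in $I$ with conditional probability as close to one as we wish. The choice of $J$ and $q$ depends only on the history.

*Step 3: repeating the episodes.* Run episodes that use every interval with rational endpoints infinitely often. In episode $i$, take $\varepsilon\le1/i$ and failure probability at most $2^{-i}$. By Borel–Cantelli, the output visits every such interval infinitely often. Hence $\liminf_Tf(\hat x_T)=\min f$.

The complements of two disjoint intervals cover $[0,1]$, so $V_t\to0$. Finally, Lemmas 4 and 5(i) show that every batch is permitted with $\eta_t=2(1+\beta_t)V_t$, and this is $o(\beta_t)$. ∎

### D. Proof of Theorem 3

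By the proof of Theorem 1, almost surely all counts diverge and all means converge to $f$. Fix such a path. Take $t$ so large that every local and central mean is maximized at $a$. The constants $c,C>0$ below do not depend on $t$.

For each local or central KG value, define its *score* as $\theta=\max_{y\ne a}\omega_y^2/\delta_y^2$, in the notation of Lemma 5. All scores tend to zero. By Lemma 5(i) and (2), uniformly over agents and batches,
$$\log\mathrm{KG}=-\frac{1+o(1)}{2\theta},\tag{9}$$
with $\mathrm{KG}=0$ if $\theta=0$.

We have $K_{n,t}^{-1}=K_{n,0}^{-1}+\sigma^{-2}\operatorname{diag}(m_{n,x})$. Woodbury's identity then gives
$$K_{n,t}(x,y)=\frac{\sigma^2\mathbf 1\{x=y\}}{m_{n,x}}+O\Big(\frac1{m_{n,x}m_{n,y}}\Big).\tag{10}$$
Consequently
$$\log\alpha_n(x)=-(1+o(1))\frac{(\Delta_xm_{n,x})^2}{2\sigma^2}.\tag{11}$$

**Lemma 6.** *For all large $T$, $\min_{n,x}m_{n,x}(T)\ge cT$.*

*Proof.* In round $t$, put $\underline m=\min_{n,x}m_{n,x}$ and $m^\circ=\min_{n,i}m_{n,x_i}$, where $(x_i)$ is the selected batch.

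By Lemma 4 and (10), the largest central variance lies between $c/\underline m$ and $C/\underline m$. The central variances at the selected points are at most $C/m^\circ$. By Lemma 5(i), the central score and all local scores of the selected batch are at most $C/(\underline m\,m^\circ)$.

Let $z$ have the largest central variance. By Lemma 4, some agent has $m_{n,z}\le C\underline m$, so its score at $z$ is at least $c/\underline m^2$. Suppose that $m^\circ/\underline m$ exceeds a sufficiently large constant. Then Lemma 5(ii) gives the same lower bound for the central score of $(z,\dots,z)$. By (9), this batch beats the selected one in both the central term and the sum of the local terms. This is impossible, so $m^\circ\le C\underline m$.

Apply (1) to a pair $(n,i)$ attaining $m^\circ$. By (11),
$$\min(m_{n,x_n},m_{i,x_i})\le C\underline m.$$
Thus every sufficiently late round before $T$ increases a counter whose value is at most $C\underline m(T)$. There are $N|\mathcal X|$ counters, so $T-O(1)\le N|\mathcal X|\,(C\underline m(T)+1)$. ∎

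**Fluid limits.** By Arzelà–Ascoli, every sequence $T\to\infty$ has a subsequence along which
$$m_{n,x}(\lfloor sT\rfloor)/T\to\bar m_{n,x}(s)\quad\text{uniformly for }s\in[0,1].$$
The limits are Lipschitz and satisfy $\sum_x\bar m_{n,x}(s)=s$ and $\bar m_{n,x}(s)\ge cs$. For part (a), it suffices to prove that $\bar m_{n,x}(1)=p_x$.

Fix $s\in(0,1)$. We say that a statement holds *near $s$* if, for some $h>0$ and all large $T$ in the subsequence, it holds in every round $t\in[sT,(s+h)T]$. Put
$$\zeta_{n,x}=\Delta_x\bar m_{n,x}(s),\qquad L=\min_{n,x}\zeta_{n,x},\qquad\zeta^c_x=\Big(\frac1N\sum_n\zeta_{n,x}^{-1/2}\Big)^{-2}.$$
For a batch with $k_x$ copies of each point $x$, put
$$\Theta(\mathbf x)=\max_{y\ne a}\Big\{\frac{k_y}{(\zeta_y^c)^2}+\frac{\Delta_b^2}{\Delta_y^2}\frac{k_a}{(\zeta_a^c)^2}\Big\}.$$

The barycenter covariance is homogeneous in the local covariances. It is also continuous at positive definite tuples. Indeed, it stays bounded by Lemma 4, and any limit point solves the limiting problem, whose solution is unique.

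By (10), $TK^c_t$ is therefore arbitrarily close to $\sigma^2\operatorname{diag}(\Delta_x/\zeta^c_x)$ near $s$. Together with (9) and (11), this shows that, to any prescribed accuracy near $s$,
$$-\frac{2\sigma^2}{T^2}\log\alpha_n(x)\approx\zeta_{n,x}^2,\qquad-\frac{2\sigma^2}{T^2}\log\alpha^c(\mathbf x)\approx\frac1{\Theta(\mathbf x)}.\tag{12}$$

The next lemma describes the selected batch without reference to $\beta_t$.

**Lemma 7.** *Near $s$, every round satisfies at least one of the following.*

*(A) The batch uses only minimizers of $\zeta^c$, and it is either constant or supported on $\{a,b\}$.*

*(B) Every agent $n$ with $\min_x\zeta_{n,x}=L$ receives a point $x$ with $\zeta_{n,x}=L$.*

*Proof.* We have
$$\Theta(\mathbf x)\le\sum_x\frac{k_x}{(\zeta^c_x)^2}\le\frac N{\min_x(\zeta_x^c)^2}.$$
Both are equalities for a constant batch at a minimizer of $\zeta^c$. Since $\Delta_y>\Delta_b$ for $y\notin\{a,b\}$, every maximizer of $\Theta$ satisfies (A).

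Suppose that $\mathbf x_t$ does not maximize $\Theta$. There are finitely many batches, so (12) gives
$$\alpha^c(\mathbf x_t)\le e^{-\gamma T^2}\max\alpha^c$$
for some $\gamma>0$ independent of $t$ and $T$. Let $M=\max_{n,x}\alpha_n(x)$. Optimality gives $\max\alpha^c\le\alpha^c(\mathbf x_t)+N\beta_tM$. Hence, for large $T$,
$$\alpha^c(\mathbf x_t)\le2N\beta_te^{-\gamma T^2}M.$$
Compare $\mathbf x_t$ with the batches that change only the point of agent $n$, and divide by $\beta_t$. This gives
$$\alpha_n(x_{n,t})\ge\max_x\alpha_n(x)-2Ne^{-\gamma T^2}M.$$

If $\min_x\zeta_{n,x}=L$, then (12) gives $\max_x\alpha_n(x)\ge e^{-\gamma T^2/2}M$. So $\alpha_n(x_{n,t})\ge\frac12\max_x\alpha_n(x)$. By (12) again, this forces (B). ∎

**Proof of part (a).** We first show that all agents have the same fluid limit. Call a minimizer of $n\mapsto\zeta_{n,x}$ a *laggard at $x$*. Choose an agent $n_*$ with $\min_x\zeta_{n_*,x}=L$, and a laggard $l(x)$ at each $x$, such that:

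- $l(x)=n_*$ whenever $\zeta_{n_*,x}=L$;
- $l(a)=l(b)$ if $a$ and $b$ have a common laggard.

These requirements are compatible. Suppose $n$ is a common laggard. If $\min(\zeta_{n,a},\zeta_{n,b})=L$, take $n_*=n$. Otherwise the first requirement concerns neither $a$ nor $b$.

We claim that, in every round near $s$, some point $x$ is evaluated by $l(x)$. Under (B), agent $n_*$ does so. The claim is also clear for a constant batch, and for a batch supported on $\{a,b\}$ when $l(a)=l(b)$.

In the remaining case, the batch is supported on $\{a,b\}$, and these points have no common laggard. Then (12) gives
$$\alpha_{l(a)}(a)>\alpha_{l(b)}(a),\qquad\alpha_{l(b)}(b)>\alpha_{l(a)}(b).$$
Sending $l(a)$ to $b$ and $l(b)$ to $a$ would violate (1). This proves the claim.

For almost every $s$, all the functions $\bar m_{n,x}$ and $\min_n\bar m_{n,x}$ are differentiable. At such a point, a minimum has the same derivative as any function attaining it. The claim therefore gives
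$$\frac d{ds}\sum_x\min_n\bar m_{n,x}(s)=\sum_x\bar m'_{l(x),x}(s)\ge1.$$
Hence $\sum_x\min_n\bar m_{n,x}(s)\ge s$ for all $s$. Since each agent's total is $s$, the limit $\bar m_{n,x}=\bar m_x$ does not depend on $n$.

Now $\zeta_{n,x}=\zeta^c_x=\Delta_x\bar m_x(s)$. In both cases of Lemma 7, all agents sample in the set $S=\{x:\Delta_x\bar m_x(s)=L(s)\}$. So, for almost every $s$,
$$1=\sum_{x\in S}\bar m_x'(s)=L'(s)\sum_{x\in S}\frac1{\Delta_x}\le HL'(s).$$
Thus $L(1)\ge1/H$, which means $\bar m_x(1)\ge p_x$ for every $x$. Both sides sum to one, so equality holds. ∎

**Proof of part (b).** By part (a) and (10), almost surely
$$\mu_{n,T}=\bar y_n-K_{n,T}K_{n,0}^{-1}(\bar y_n-\mu_{n,0})=\bar y_n+O(1/T).$$
By part (a) and Kolmogorov's maximal inequality, $\bar y_n(x)-f(x)$ differs by $o_P(T^{-1/2})$ from the average of the first $\lfloor p_xT\rfloor$ noises of agent $n$ at $x$. These averages are independent centered Gaussians with variances $\sigma^2/\lfloor p_xT\rfloor$. Averaging over $n$ gives the limit law.

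By the same identity, the pooled posterior mean at $x$ is within $O(1/T)$ of the average of the $\bar y_n(x)$ with weights $m_{n,x}/\sum_im_{i,x}$. These weights tend to $1/N$, and $\bar y_n(x)-f(x)=O_P(T^{-1/2})$. This proves the second claim. ∎

**Proof of part (c).** Every batch is determined by the *pooled* history. So the conditional law of $f$ given $\mathcal F_T$ is the GP posterior for the pooled data. Almost surely its mean tends to $f$. By part (a), $NT$ times its covariance tends to $\sigma^2\operatorname{diag}(H\Delta_x)$.

For large $T$ we have $\hat x_T=a$. The conditional regret then lies between $\max_{y\ne a}\Psi(d_y,v_y)$ and $\sum_{y\ne a}\Psi(d_y,v_y)$. Here $d_y$ and $v_y^2$ are the posterior mean and variance of the difference between the values at $\hat x_T$ and $y$. They satisfy
$$d_y\to\Delta_y,\qquad NT\,v_y^2\to\sigma^2H(\Delta_b+\Delta_y).$$
By (2), the logarithm of the conditional regret, divided by $NT$, tends to
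$$-\min_{y\ne a}\frac{\Delta_y^2}{2\sigma^2H(\Delta_b+\Delta_y)}=-\frac{\Delta_b}{4\sigma^2H}.\qquad∎$$
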